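# Compact Formulations by Averaging Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the result of Conforti and Wolsey that three mixed-integer sets have compact extended formulations: the continuous mixing set with an upper bound, a mixing set with two divisible capacities, and a single node flow set with divisible capacities. Instead of formulating each piece of a disjunction in its own variables, we write one system whose right-hand side is averaged over the pieces. An explicit rounding then shows that every solution lies in the convex hull.

For the two mixing sets with $m$ rows, the constraint matrices have dimensions $O(m^2)\times O(m)$ and $O(m^2)\times O(m^2)$. For the flow set with $n$ arcs, the dimensions are $O(n^2)\times O(n^2)$. All three bounds improve on those of Conforti and Wolsey.

**Keywords:** Mixed Integer Sets, Extended Formulations, Mixing, Divisible Capacities, Rounding

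## 1 Introduction

An *extended formulation* for a mixed-integer set $X$ is a linear system whose solution set projects onto $\operatorname{conv}(X)$. As in Conforti and Wolsey [6], we measure its *size* by the dimensions of the constraint matrix, written as constraints $\times$ variables. That paper studies three sets from lot-sizing and network design:

$$
\begin{aligned}
X^{CMIX-UB}&=\{(s,r,y)\in\mathbb R_+\times\mathbb R^m_+\times\mathbb Z^m_+:\ s\le u,\ \ s+r_t+y_t\ge b_t\text{ for all }t\},\\
X^{2DIV}&=\{(s,y,z)\in\mathbb R_+\times\mathbb Z^m_+\times\mathbb Z^m_+:\ s+y_t+Cz_t\ge b_t\text{ for all }t\},\\
X^{FDIV}&=\{(s,x,y)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ s+\textstyle\sum_jx_j\ge b,\ \ x_j\le C_jy_j\text{ for all }j\}.
\end{aligned}
$$

Here $b_t$ and $b$ are arbitrary reals, $u\ge0$, $C$ is a positive integer, and the $C_j$ are positive with every ratio $C_{j+1}/C_j$ an integer.

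The main result of [6], stated there as Propositions 7, 12 and 17, gives extended formulations for these sets of sizes $O(m^2)\times O(m^2)$, $O(m^3)\times O(m^2)$ and $O(n^4)\times O(n^4)$. We prove all three parts with smaller bounds.

**Theorem 1** *For data as above, there are extended formulations*

- *of size $O(m^2)\times O(m)$ for $X^{CMIX-UB}$,*
- *of size $O(m^2)\times O(m^2)$ for $X^{2DIV}$,*
- *of size $O(n^2)\times O(n^2)$ for $X^{FDIV}$.*

The proof in [6] splits each set into pieces, formulates each piece, and combines the formulations by the theorem of Balas [1]. For the first set, the pieces are handled by total unimodularity and Fourier–Motzkin elimination. For the second they require Van Vyve's theorem on the continuous mixing polyhedron [14]. For the third they require the formulation of divisible knapsack sets by Pochet and Wolsey [13].

The proof below uses none of these results. We give each piece a weight, but no variables of its own. From a solution of the resulting system we construct a random feasible point whose mean is that solution, up to rays. One such construction handles both mixing sets, and a second handles the flow set. The only polyhedral fact needed is that a pointed polyhedron is generated by its vertices and extreme rays.

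Several ingredients come from earlier work. Our choice of pieces adapts the vertex arguments of [6]; in particular, Claims 2 and 3 in Section 3.3 are close to parts of their Lemma 13. Averaged right-hand sides were studied by Jeroslow [8] and Blair [3]; see also Vielma [15]. In general they give only a relaxation. Writing $s$ as an integer part plus a weighted choice of fractional parts goes back to Pochet and Wolsey [12] and Miller and Wolsey [10]. The inequalities that we average are mixed-integer rounding inequalities [11]. Rounding with one shared random threshold is a technique of Bertsimas, Teo and Vohra [2]. The digit expansion in Section 3.3 is standard for divisible knapsacks [9, 13].

The closest earlier formulation is that of Van Vyve [14], which already has size $O(m^2)\times O(m)$ for the first set without its upper bound. The network formulations of Conforti, Di Summa, Eisenbrand and Wolsey [4] give another treatment of the first set, through total unimodularity. The divisible mixing sets of [5, 7] differ from $X^{2DIV}$ in having one integer variable per row. The divisible knapsack sets of [16] differ from $X^{FDIV}$ in having constant bounds on the continuous variables.

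## 2 Extended formulations and averaged right-hand sides

We write $a^+=\max(a,0)$ and $\operatorname{fr}(a)=a-\lfloor a\rfloor$. Call $d$ a *ray* of a set $X$ if $X+d\subseteq X$. By convexity, $\operatorname{conv}(X)$ is then closed under adding nonnegative multiples of $d$. All random points below take finitely many values, so the mean of a random point of $X$ lies in $\operatorname{conv}(X)$.

We treat the two mixing sets together. Let either $G=\mathbb R$ and $0\le u\le\infty$, or $G=\frac1C\mathbb Z$ and $u=\infty$. Put

$$X=\{(s,r,y)\in\mathbb R_+\times G_+^m\times\mathbb Z_+^m:\ s\le u,\ \ s+r_t+y_t\ge b_t\text{ for all }t\},$$

and for $F\subseteq[0,1)$ let $X_F=\{(s,r,y)\in X:\operatorname{fr}(s)\in F\}$. Set $b_0=0$ and

$$\beta_t(s)=\min\{g\in G:\ s+g\ge b_t\},\qquad t=0,\dots,m.$$

Each $\beta_t$ is nonincreasing, and $\beta_t(s+g)=\beta_t(s)-g$ for $g\in G$. Given $s$ and $y_t$, the least feasible value of $r_t$ is $\beta_t(s+y_t)^+$.

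We first show that few fractional parts of $s$ are needed.

**Lemma 2** *Let $F$ consist of the fractional parts of the numbers $b_i+\beta_j(b_i)$, $0\le i,j\le m$, and of $u$ if it is finite. Then $\operatorname{conv}(X)=\operatorname{conv}(X_F)$.*

**Proof:** Take $(s,r,y)\in X$. If $G\ne\mathbb R$, lower $s$ until $s=0$ or some row is tight. Then $s\in b_i+G$ for some $i\in\{0,\dots,m\}$, which holds automatically if $G=\mathbb R$. Next lower each $r_t$ to its least feasible value. These steps subtract nonnegative multiples of rays of $X_F$, so it suffices to treat the resulting point. That point lies on the polygonal line

$$g\longmapsto\Big(b_i+g,\ \big((\beta_t(b_i)-y_t-g)^+\big)_{t=1}^m,\ y\Big),\qquad g\in\mathbb R,\quad \beta_0(b_i)\le g\le u-b_i.$$

The endpoints of this line belong to $X_F$. So do its corners, which occur at values $g=\beta_t(b_i)-y_t$. If $u=\infty$, its last piece has direction $(1,0,0)$, a ray of $X_F$. Hence the whole line lies in $\operatorname{conv}(X_F)$. □

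For $0\le p\le1$, consider the mixed-integer rounding function

$$h_p(a)=p\lfloor a\rfloor+\min(p,\operatorname{fr}(a)).$$

**Remark 3**

1. *For all $a$, we have $h_p(a+1)=h_p(a)+p$ and $h_p(a)\le a^+$.*
2. *If $p$ is the point of $[0,1]$ nearest to a real number $c$, then $h_p(a)=a^+$ for all $a\in[c-1,c]$.*

Part 1 is immediate from the definition. Part 2 follows from $h_0(a)=0$ if $c\le0$, and from $h_1(a)=a$ if $c\ge1$. Otherwise $p=c$, and $h_p(a)$ equals $0$ on $[p-1,0]$ and $a$ on $[0,p]$.

**Theorem 4** *Let $F\subseteq[0,1)$ be finite and nonempty, and let $\Pi_t=\{0,1\}\cup\{\operatorname{fr}(\beta_t(f)):f\in F\}$. The following system is an extended formulation for $X_F$, where the upper bound on $\sigma$ is omitted if $u=\infty$:*

$$\lambda\ge0,\qquad \sum_{f\in F}\lambda_f=1,\qquad s=\sigma+\sum_{f\in F}\lambda_ff,\qquad y\ge0,\tag{1}$$

$$0\le\sigma\le\sum_{f\in F}\lambda_f\lfloor u-f\rfloor,\tag{2}$$

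$$r_t+p(\sigma+y_t)\ge\sum_{f\in F}\lambda_f\,h_p(\beta_t(f))\qquad\text{for }t=1,\dots,m,\ \ p\in\Pi_t.\tag{3}$$

**Proof:** Given a point of $X_F$, let $\sigma=\lfloor s\rfloor$ and put all the weight on $f=\operatorname{fr}(s)$. Then (1) and (2) hold. So does (3), because by Remark 3.1

$$r_t\ge(\beta_t(f)-\sigma-y_t)^+\ge h_p(\beta_t(f))-p(\sigma+y_t).$$

Conversely, take a solution of (1)–(3). Cut $[0,1)$ into half-open intervals $J_f$ of lengths $\lambda_f$, arranged in increasing order of $f$. Define a step function by

$$S(\tau)=k+f\qquad\text{for }\tau\in k+J_f,\ \ k\in\mathbb Z.$$

It is nondecreasing, and $S(\tau+1)=S(\tau)+1$. Let $\theta$ be uniform on $[0,1)$. If a function $\phi$ satisfies $\phi(\xi+1)=\phi(\xi)+\gamma$ for all $\xi$, then for every real $a$

$$\mathbb E\,\phi(S(a+\theta))=\sum_{f\in F}\lambda_f\phi(f)+\gamma a.\tag{4}$$

For $a=0$ this is the definition of $S$. The general case follows because $\phi(S(\tau))-\gamma\tau$ has period one, and so has the same mean on every unit interval.

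Now round the solution to

$$\hat s=S(\sigma+\theta),\qquad \hat y_t=\lceil y_t-\theta\rceil,\qquad \hat r_t=\beta_t(\hat s+\hat y_t)^+.$$

By construction, this point satisfies every condition defining $X_F$ except possibly $\hat s\le u$. If $u$ is finite, the integer $\lfloor u-\hat s\rfloor$ has nonnegative mean by (4) and (2). Its values differ by at most one, so it is nonnegative with probability one. Thus $(\hat s,\hat r,\hat y)\in X_F$ with probability one.

We have $\mathbb E\hat y=y$, and (4) gives $\mathbb E\hat s=s$. Since each $(0,e_t,0)$ is a ray of $X_F$, it remains to show that $\mathbb E\hat r_t\le r_t$.

Put $a=\sigma+y_t$. The number $\theta+\hat y_t$ is the representative of $\theta$ modulo one in $[y_t,y_t+1)$, so it is uniform on that interval. Therefore $\hat s+\hat y_t=S(\sigma+\theta+\hat y_t)$ has the same distribution as $S(a+\theta)$.

All values of $\beta_t(S(a+\theta))$ lie in $[c-1,c]$, where $c=\beta_t(S(a))$. The point $p$ of $[0,1]$ nearest to $c$ is $0$, $1$ or $\operatorname{fr}(c)$, so $p\in\Pi_t$. Applying Remark 3.2, (4) and (3) in turn gives

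$$\mathbb E\hat r_t=\mathbb E\,h_p\big(\beta_t(S(a+\theta))\big)=\sum_{f\in F}\lambda_f\,h_p(\beta_t(f))-pa\le r_t.\qquad\square$$

The system (1)–(3) has $2m+2+|F|$ variables and $O(|F|+\sum_t|\Pi_t|)$ constraints.

## 3 The three sets

For the two mixing sets, it remains only to count. The flow set has its own averaged system.

### 3.1 Continuous Mixing with an Upper Bound

Take $G=\mathbb R$, so that $X=X^{CMIX-UB}$ and $\beta_t(s)=b_t-s$. The set $F$ of Lemma 2 consists of the fractional parts of $0,b_1,\dots,b_m,u$. Hence $|F|\le m+2$ and $|\Pi_t|\le m+4$, and Theorem 4 gives the following.

**Proposition 5** *The set $X^{CMIX-UB}$ has an extended formulation of size $O(m^2)\times O(m)$.*

**Remark 6** The explicit systems of [6] also follow, with their $f_{m+1}$ read as $\operatorname{fr}(u)$. For $F=\{f\}$ and $p_t=\operatorname{fr}(b_t-f)$, the system (1)–(3) becomes

$$r,y\ge0,\qquad f\le s\le f+\lfloor u-f\rfloor,\qquad s+r_t+y_t\ge b_t,\qquad r_t+p_t(s+y_t)\ge p_t(\lceil b_t-f\rceil+f).$$

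This is their Theorem 6. Their Proposition 7 adds up copies of these systems, scaled by nonnegative weights of sum one. Its projection contains $\operatorname{conv}(X)$ by Lemma 2. The reverse inclusion holds because a copy of weight $\delta>0$ contributes $\delta$ times a point of $\operatorname{conv}(X)$, while a copy of weight zero contributes a vector $(0,r,y)\ge0$, which is a nonnegative combination of rays.

### 3.2 Mixing with Two Divisible Capacities

The map $(s,y,z)\mapsto(s/C,y/C,z)$ takes $X^{2DIV}$ onto the set $X$ with $G=\frac1C\mathbb Z$, $u=\infty$ and requirements $b'_t=b_t/C$. Lemma 2 gives a set $F$ with $|F|\le(m+1)^2$.

Each number $b'_i+\beta_j(b'_i)$ lies in $[b'_j,\,b'_j+1/C)$. On each of these $m+1$ intervals, $\beta_t$ takes at most two values. Since $\operatorname{fr}(\beta_t(s))$ depends only on $\operatorname{fr}(s)$, we get $|\Pi_t|\le2(m+1)+2$. Theorem 4 now gives the following.

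**Proposition 7** *The set $X^{2DIV}$ has an extended formulation of size $O(m^2)\times O(m^2)$.*

**Remark 8** We did not need the reduction in Theorem 11 of [6], but it is contained in the proof of Lemma 2. The map $(s,y,z)\mapsto((s-f)/C,y/C,z)$ identifies the points of $X^{2DIV}$ having $\operatorname{fr}(s)=f$ with the $\frac1C$-integral points of the continuous mixing set with requirements $\lceil b_t-f\rceil/C$. For that set ($G=\mathbb R$, $u=\infty$), all the endpoints, corners and rays used in the proof are $\frac1C$-integral. So these points generate its convex hull.

### 3.3 Single Node Flow with Divisible Capacities

Call $\rho_j=(0,C_je_j,e_j)$ a *full module* of type $j$. The vectors $\rho_j$, $(0,0,e_j)$ and $(1,0,0)$ are rays of $X^{FDIV}$. Let $K$ be the cone they generate.

Suppose that full modules carry a total *load* $N\ge0$. We can meet the rest of the demand with $s$, with one more module, or with nothing. The table lists these completions $q_k(N)$ and the intervals $I_k$ of loads for which they apply.

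| $k$ | $q_k(N)$ | $I_k$ |
|---|---|---|
| $0$ | $(b-N,\,0,\,0)$ | $\{N\ge0: N\le b\}$ |
| $1,\dots,n$ | $(0,\,(b-N)e_k,\,e_k)$ | $\{N\ge0: b-C_k\le N\le b\}$ |
| $n+1$ | $(0,0,0)$ | $\{N\ge0: N\ge b\}$ |

Whenever $z\in\mathbb Z^n_+$ has load $N=\sum_jC_jz_j\in I_k$, we obtain a point

$$v(k,z)=q_k(N)+\sum_jz_j\rho_j\in X^{FDIV}.$$

Let $A$ be the set of pairs $(k,N)$ such that, for some $i$, $N$ is the least or the greatest multiple of $C_i$ in $I_k$. Then $|A|\le2n(n+2)$.

For a nonnegative multiple $N$ of $C_1$, put

$$N_l=C_l\lfloor N/C_l\rfloor\quad(1\le l\le n),\qquad N_{n+1}=0,\qquad d_l(N)=N_l-N_{l+1}.$$

By divisibility, $d_l(N)$ is a nonnegative multiple of $C_l$, and $\sum_ld_l(N)=N$. So the part $d_l(N)$ of the load can be carried by full modules of any one type $j\le l$. The variable $w_{jl}$ below is the amount of this part assigned to type $j$.

**Theorem 9** *The following system is an extended formulation for $X^{FDIV}$:*

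$$\lambda\ge0,\qquad w\ge0,\qquad\sum_{(k,N)\in A}\lambda_{kN}=1,\tag{5}$$

$$\sum_{j=1}^{l}w_{jl}=\sum_{(k,N)\in A}\lambda_{kN}\,d_l(N)\qquad\text{for }l=1,\dots,n,\tag{6}$$

$$(s,x,y)\in\sum_{(k,N)\in A}\lambda_{kN}\,q_k(N)+\sum_{1\le j\le l\le n}\frac{w_{jl}}{C_j}\,\rho_j+K.\tag{7}$$

**Proof:** Let $Q$ be the projection of the system. It is convex, and $Q+K=Q$.

Given a solution, choose $(k,N)$ with probability $\lambda_{kN}$. Independently, for each $l$ choose a type $j\le l$ with probability proportional to $w_{jl}$, and take $d_l(N)/C_j$ full modules of that type. If both sides of (6) vanish, then $d_l(N)=0$ with probability one, and we skip this $l$.

The chosen modules have load $N$, so together with $q_k(N)$ they form a point of $X^{FDIV}$. By (6) and independence, the expected number of modules of type $j$ taken for part $l$ is $w_{jl}/C_j$. By (7), $(s,x,y)$ is the mean of this point plus an element of $K$. Hence $Q\subseteq\operatorname{conv}(X^{FDIV})$.

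We prove the other inclusion in three steps.

**Claim 1:** *If $z\in\mathbb Z^n_+$ has load $N$ and $(k,N)\in A$, then $v(k,z)\in Q$.*

Put $\lambda_{kN}=1$. Let $Y_j=\sum_{i\ge j}C_iz_i$, with $Y_{n+1}=0$. The intervals $[Y_{j+1},Y_j)$ partition $[0,N)$, and so do the intervals $[N_{l+1},N_l)$. Let $w_{jl}$ be the length of $[Y_{j+1},Y_j)\cap[N_{l+1},N_l)$. Then

$$\sum_jw_{jl}=d_l(N),\qquad \sum_lw_{jl}=C_jz_j.$$

Since $Y_j$ is a multiple of $C_j$ not exceeding $N$, we have $Y_j\le N_j$. Thus $w_{jl}=0$ for $l<j$, and (5)–(7) hold.

**Claim 2:** *Every point $v(k,z)$ belongs to $Q$.*

We use induction on the number of nonzero entries of $z$. If $z=0$, then $(k,0)\in A$ and Claim 1 applies. Otherwise let $i$ be the least index with $z_i>0$. Vary $z_i$ over the nonnegative integers for which the load stays in $I_k$. The load runs through consecutive multiples of $C_i$, and $v(k,z)$ is an affine function of $z_i$.

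At an end of this range, either $z_i=0$ or the load is the least or greatest multiple of $C_i$ in $I_k$. The corresponding point is in $Q$, by induction or by Claim 1. If the range is unbounded, then $k=n+1$ and the point moves in the direction $\rho_i\in K$. In both the bounded and the unbounded case, all points of the range therefore lie in $Q$.

**Claim 3:** $X^{FDIV}\subseteq Q$.

Fix $y\in\mathbb Z^n_+$. The feasible pairs $(s,x)$ form a pointed polyhedron whose only extreme ray is $(1,0)$, so it suffices to treat a vertex. The polyhedron is defined by bounds and one further inequality. Hence at a vertex at most one variable is not at a bound, and if there is such a variable then $s+\sum_jx_j=b$.

Lower each $y_j$ to $\lceil x_j/C_j\rceil$, which subtracts an element of $K$, and put $z_j=\lfloor x_j/C_j\rfloor$. If some $x_k$ is not a multiple of $C_k$, the resulting point is $v(k,z)$. Otherwise it is $v(0,z)$ if $s>0$, and $v(n+1,z)$ if $s=0$. Claim 2 completes the proof. □

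Write membership in $K$ with $2n+1$ nonnegative multipliers. Then (5)–(7) consists of $3n+2$ equations in $O(n^2)$ variables, together with sign constraints.

**Proposition 10** *The set $X^{FDIV}$ has an extended formulation of size $O(n^2)\times O(n^2)$.*

Propositions 5, 7 and 10 prove Theorem 1.
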